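# Exact OPTICS Reachability Plots in Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

OPTICS orders a data set by a best-first search under an asymmetric reachability distance, and is widely regarded as hard to parallelize. Algorithms of provably low depth were known only for an approximation and for the symmetric variant used by HDBSCAN\*. We show that the exact OPTICS output can be computed from the HDBSCAN\* minimum spanning tree and the $k$-nearest-neighbor lists in $O(nk+n\log n)$ work and $O(\log n)$ depth, where $k=\mathsf{minPts}$.

When pairwise distances are distinct, our algorithm is deterministic and reproduces the sequential output under any fixed tie-breaking priority. On arbitrary inputs, a randomized version returns the output of a legal sequential run. For points in the plane and constant $k$, the whole computation takes $O(n\log n)$ work and $O(\log n)$ depth.

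We also show that prescribing how ties between equal distances are resolved changes the complexity. Already for integer points in three dimensions, the ordering is NL-complete under the smallest-index rule and P-complete under a last-in-first-out rule.

## 1 Introduction

This paper asks how much depth is needed to compute the output of OPTICS [2] exactly. OPTICS visits $n$ points one at a time, always moving to the point that is cheapest to reach from those already visited. Reaching $q$ from $p$ costs the larger of their distance and the *core distance* of $p$, which measures how sparse the data is around $p$. The costs, drawn in visiting order, form the *reachability plot*, whose valleys are read as clusters.

Each step depends on all earlier ones, and existing work mostly avoids this dependence by changing the output. POPTICS [17] computes a similar but different hierarchy from a minimum spanning tree (MST). Gan and Tao [10] give a fast approximation. There are other parallel implementations (e.g., [11]), but we know of none with a sublinear depth bound for the exact output.

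The closest work is by Wang, Yu, Gu, and Shun [22]. They consider the HDBSCAN\* [6] plot, in which the cost is made symmetric by including the core distances of both endpoints. The search then becomes Prim's algorithm, and its order is the leaf order of what they call an *ordered dendrogram*. They construct this from the MST in $O(n\log n)$ expected work and $O(\log^2 n\log\log n)$ depth. Dhulipala et al. [9] later gave output-sensitive algorithms for unordered dendrograms. For OPTICS itself, Wang et al. note that the graph is directed, and they parallelize only the approximation of Gan and Tao.

The asymmetry matters. Take the points $0,10,12,14,25,27,29$ on a line, with $\mathsf{minPts}=3$, and start at $10$. Prim's algorithm outputs $0$ last. OPTICS outputs $10,12,14,0,25,27,29$, although the six nonzero points form one cluster at radius $11$. So an OPTICS order need not be a leaf order of the dendrogram at all. Ties are also built into OPTICS. A point reaches all of its nearest neighbors at the same cost, and the choice among them decides where the search enters the next cluster.

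We show that these difficulties can be overcome in logarithmic depth. The first idea is to order *arcs* rather than points, because each cluster does occupy a contiguous block of the arc sequence. When distances are distinct, each dendrogram node admits at most three local orders, and the one used depends only on the child through which the search arrives. These choices depend on each other along the whole height of the dendrogram. We resolve them with a heavy-path decomposition, in constant depth per path. After that, any two arcs can be compared in constant time, and one sort produces the plot.

Our contributions are the following, where $k=\mathsf{minPts}$.

- A deterministic algorithm that converts the HDBSCAN\* MST and the neighbor lists into the exact OPTICS plot in $O(nk+n\log n)$ work and $O(\log n)$ depth, for distinct distances and any fixed priority (Theorem 1).
- The same bounds, with randomization, for computing some exact OPTICS plot of an arbitrary input (Theorem 2). For constant $k$, this gives $O(\log n)$ depth starting from the raw data, with $O(n^2)$ work in general and $O(n\log n)$ work in the plane (Theorem 3).
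- Completeness results for prescribed tie-breaking rules on inputs with equal distances (Theorems 4 and 5).

Section 2 gives definitions and tools. Section 3 presents the algorithm and Section 4 extends it. Section 5 proves the completeness results, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Definitions

**Reachability distances.** The input is a set $P=\{1,\dots,n\}$, an integer $2\le k\le n$, and a symmetric distance $d\ge 0$ that can be evaluated in constant time. We do not need the triangle inequality. The input has *distinct distances* if no two pairs of points are at the same distance.

Let $N(p)$ list $k-1$ nearest other points of $p$, with ties broken arbitrarily. The *core distance* of $p$ is $\mathsf{cd}(p)=\max_{q\in N(p)}d(p,q)$. An *arc* is an ordered pair $(p,q)$ with *tail* $p$ and *head* $q\ne p$. Its *level* $r$ and the *mutual reachability distance* $d_m$ are
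$$r(p,q)=\max\{\mathsf{cd}(p),d(p,q)\},\qquad d_m(p,q)=\max\{r(p,q),r(q,p)\}.$$
An *HDBSCAN\* MST* is an MST of the complete graph on $P$ under $d_m$.

**OPTICS.** The search begins by visiting a start point $s$. It then repeatedly chooses an arc $(p,q)$ of minimum level among those leaving the visited set. It visits $q$ and outputs it with height $r(p,q)$ and predecessor $p$. An *OPTICS plot* is the output of any such run. Section 4.2 treats the optional generating distance.

**Priorities.** A *priority* gives each arc a distinct numerical key, computable in constant time. We write $a\prec b$ if $(r(a),\mathrm{key}(a))$ is lexicographically smaller than $(r(b),\mathrm{key}(b))$. OPTICS *under* $\prec$ always chooses the $\prec$-least arc leaving the visited set. The *index rule*, $\mathrm{key}(p,q)=nq+p$, prefers the point of smallest index, as scikit-learn does. Every OPTICS plot arises from some choice of keys: number its arcs in the order they were chosen, and give all other arcs larger keys.

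### 2.2 Parallel Primitives

As in [22], we measure work and depth on a PRAM with WriteMin, a concurrent write that keeps the smallest value in constant work and depth. Prefix sums and minima under a constant-time comparator take linear work and logarithmic depth. Sorting $n$ items takes $O(n\log n)$ work and $O(\log n)$ depth [7]. Within the same bounds, we can root a forest, compute subtree sizes, and preprocess it for constant-time ancestor tests, lowest common ancestors, and level ancestors [4, 14]. We can then find the child of a node that contains a given leaf in constant time.

Section 4 also uses randomized algorithms for grouping items by key (semisorting) [12] and for the MST of a graph [18]. Both take linear work and logarithmic depth. For randomized algorithms, work bounds hold in expectation and depth bounds with high probability.

### 2.3 Relevant Techniques

**Dendrograms.** The nodes of the *dendrogram* of a weighted tree $T$ are the vertex sets that occur as components when only edges of weight at most $\epsilon$ are kept, over all $\epsilon$. They are ordered by inclusion, and the leaves are the singletons. The *level* $\epsilon_u$ of an internal node $u$ is the least $\epsilon$ at which it is a component. A node may have many children. If $T$ is an MST of a graph, these are also the components of that graph at the same thresholds.

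We could use the algorithms of [9, 22] here, at the price of larger depth. The following construction adapts the nearest-heavier-ancestor idea that Agarwal, Arge, and Yi [1] used for batched union-find, and we do not claim it as new.

**Lemma 1.** *The dendrogram of a tree on $n$ vertices can be built in $O(n\log n)$ work and $O(\log n)$ depth.*

*Proof.* Break ties between weights arbitrarily. We first build the binary merge tree of Kruskal's algorithm. Root $T$ and add a dummy heaviest edge above the root. For each real edge $e$, let $\mathrm{up}(e)$ be the nearest heavier edge above it. All these edges are found by binary search in a table of $2^i$-th ancestors and path maxima.

Fix an edge $f$ with lower endpoint $v$. Until $f$ is processed, $v$ is the top vertex of its component. An edge $e$ lighter than $f$ therefore merges this component exactly when $e$ lies below $v$ and all edges between $v$ and $e$ are lighter than $e$. This is the condition $\mathrm{up}(e)=f$.

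Let $e_1,\dots,e_j$ be these edges by increasing weight, and let $e_0$ denote the leaf $v$. Then the child of $e_i$ on its upper side is $e_{i-1}$, and the child of $f$ on its lower side is $e_j$. One sort by $\mathrm{up}(e)$ and weight gives all children. Finally, use pointer jumping to merge each internal node into its parent whenever their weights are equal. ∎

## 3 Parallel OPTICS

Algorithm 1 outlines our method. This section defines its terms and analyzes its steps in turn.

> **Algorithm 1: Parallel OPTICS**
>
> *Input:* neighbor lists, an HDBSCAN\* MST $T$, a priority $\prec$, and a start point $s$.
> 1. Build the dendrogram of $T$.
> 2. For all internal nodes, compute the possible local orders and their gates (Section 3.3).
> 3. Find the child of each node that the search enters first (Section 3.4).
> 4. For all points, select the discovering arc (Section 3.5).
> 5. Sort the discovering arcs by the time at which they are scanned (Section 3.5).

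### 3.1 A Sparse Instance

Let $G$ consist of $T$ and all edges $\{p,q\}$ with $q\in N(p)$. It has at most $nk$ edges, and its arcs are both orientations of these edges. Neto et al. [16] use this graph to obtain HDBSCAN\* hierarchies for smaller values of $k$. It also suffices for OPTICS.

**Lemma 2.** *Let $S$ be a nonempty proper subset of $P$. Some minimum-level arc leaving $S$ belongs to $G$. If distances are distinct, all of them do.*

*Proof.* Let $(p,q)$ leave $S$ and not belong to $G$. Then $d(p,q)\ge \mathsf{cd}(p),\mathsf{cd}(q)$, so $r(p,q)=d_m(p,q)=d(p,q)$. Every edge on the path from $p$ to $q$ in $T$ has $d_m\le d(p,q)$. Some arc of this path leaves $S$, and its level is at most $r(p,q)$. That level is the length of an edge of $G$, so with distinct distances the inequality is strict. ∎

From now on we work with a *generic instance*, which consists of:

- a connected graph $G$ with $n$ vertices and $m$ edges of distinct lengths $d$;
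- for each vertex $p$, a value $\mathsf{cd}(p)$ equal to the length of an edge at $p$, and the list $N(p)$ of its neighbors $q$ in $G$ with $d(p,q)\le\mathsf{cd}(p)$;
- an MST $T$ of $G$ under $d_m$, a priority, and a start point.

Here $r$ and $d_m$ are defined as before, and the search uses only arcs of $G$. By Lemma 2, an input with distinct distances gives a generic instance with the same plot. Every level is the length of an edge, and we store that edge's endpoints with it. Lengths are only compared, so in the analysis we assume that they are integers.

### 3.2 The Trace and Its Blocks

Call an arc *pending* if its tail is visited and the arc has not yet been scanned. The *trace* visits $s$ and then repeatedly *scans* the $\prec$-least pending arc, marking its head as visited. If the head was unvisited, the arc *discovers* it. Every arc leaving the visited set is pending. Hence the discovering arcs, in order, are exactly the arcs chosen by OPTICS under $\prec$.

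An *$\epsilon$-cluster* is a component of the graph formed by the vertices with $\mathsf{cd}\le\epsilon$ and the edges with $d_m\le\epsilon$. The *entry* of a vertex set is its first visited point. Let $A(C,\epsilon)$ be the set of arcs of level at most $\epsilon$ with tail in $C$. For an $\epsilon$-cluster $C$, we call this set its *block*. The next lemma is an arc version of the familiar correspondence between OPTICS and DBSCAN [2].

**Lemma 3.** *Let $C$ be an $\epsilon$-cluster.*

*(a) An arc of level at most $\epsilon$ with head in $C$ has its tail in $C$. If an arc of $A(C,\epsilon)$ has head $q\notin C$, then $\mathsf{cd}(q)>\epsilon$.*

*(b) The arcs of $A(C,\epsilon)$ are scanned consecutively, immediately after the entry of $C$ is visited. When they have been scanned, all of $C$ is visited.*

*Proof.* If $r(p,q)\le\epsilon$ and $\mathsf{cd}(q)\le\epsilon$, then $d_m(p,q)\le\epsilon$. This gives (a).

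The entry of $C$ is either $s$ or is discovered by an arc from outside $C$, whose level exceeds $\epsilon$ by (a). In both cases, no arc of level at most $\epsilon$ is pending just before the entry is visited. The trace now scans arcs of level at most $\epsilon$ for as long as any is pending. By induction they all lie in $A(C,\epsilon)$, since by (a) each new head either lies in $C$ or has no outgoing arc of level at most $\epsilon$. These arcs strongly connect $C$. So when none is pending, all of $C$ is visited and the whole block has been scanned. ∎

### 3.3 Hubs and Gates

Fix an internal dendrogram node $u$ and write $\epsilon=\epsilon_u$. Then $u$ is an $\epsilon$-cluster. A child of $u$ is *new* if it is a singleton $\{z\}$ with $\mathsf{cd}(z)=\epsilon$. Every other child is an $(\epsilon-1)$-cluster, and we call it *old*. The *first child* of $u$ is the one that contains the entry of $u$.

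The *top arcs* of $u$ are the arcs of level exactly $\epsilon$ with tail in $u$. The block of $u$ consists of its top arcs and the sets $A(B,\epsilon-1)$ for its children $B$. The latter set is empty if $B$ is new.

**Hubs.** Let $\{x,y\}$ be the unique edge of length $\epsilon$. If $r(p,q)=\epsilon$, then $p$ is incident to an edge of length $\epsilon$. Every top arc therefore has its tail in $H=\{x,y\}\cap u$. We call the members of $H$ the *hubs* of $u$. For a child $B$, define
$$Z(B)=\{z\in H:\ z\in B\text{, or }z\text{ is the head of an arc of }A(B,\epsilon-1)\}.$$

Every child $B$ is joined to another child by an edge $\{p,q\}$ with $p\in B$ and $d_m(p,q)=\epsilon$. This has two consequences.

- The set $Z(B)$ is nonempty. Either $r(p,q)=\epsilon$ and $p\in Z(B)$, or $r(p,q)<\epsilon=r(q,p)$ and $q\in Z(B)$.
- If $B$ is old, some top arc has its head in $B$. Indeed, $(q,p)$ is a top arc by Lemma 3(a).

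**Local orders.** For each nonempty $Z\subseteq H$ we define an order $<_Z$ on the top arcs. If $Z=H$, it is $\prec$. Otherwise, up to exchanging names, $H=\{x,y\}$ and $Z=\{x\}$. Let $a_x$ be the $\prec$-least top arc from $x$ whose head lies in a child $B$ with $y\in Z(B)$. It exists because $(x,y)$ qualifies. The order $<_{\{x\}}$ first lists the top arcs from $x$ that are $\preceq a_x$, and then all other top arcs. Each of the two groups is ordered by $\prec$.

**Gates.** For an old child $B$, let $\mathrm{gate}(B,Z)$ be the $<_Z$-first top arc with head in $B$.

**Lemma 4.** *Let $B_0$ be the first child of $u$, and let $Z=Z(B_0)$. The block of $u$ begins with $A(B_0,\epsilon-1)$, and its top arcs are scanned in the order $<_Z$. For every old child $B\ne B_0$, the arc $\mathrm{gate}(B,Z)$ discovers the entry of $B$ and is immediately followed by $A(B,\epsilon-1)$.*

*Proof.* The claim about $B_0$ follows from Lemma 3(b), and is vacuous if $B_0$ is new. An old child $B\neq B_0$ is entered during the block of $u$, and by Lemma 3(a) the entering arc is a top arc. It must be the first scanned top arc with head in $B$. By Lemma 3(b), it is immediately followed by $A(B,\epsilon-1)$.

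It remains to determine the order of the top arcs. Consider a moment when one is about to be scanned. Let $\mathcal B$ consist of $B_0$ and the children containing heads of earlier top arcs. By the previous paragraph, the part of the block scanned so far consists of those top arcs and the sets $A(B,\epsilon-1)$ for $B\in\mathcal B$. Each child in $\mathcal B$ is fully visited, and no point of $u$ was visited before the entry of $u$. Hence the visited hubs are exactly $\bigcup_{B\in\mathcal B}Z(B)$.

If $Z=H$, all top arcs are pending when the first of them is scanned, so they are scanned in the order $\prec$. If $H=\{x,y\}$ and $Z=\{x\}$, only top arcs from $x$ are available until $a_x$ has been scanned. At every later choice of a top arc, both hubs are visited. This is the order $<_{\{x\}}$. ∎

**Computing the local data.** We carry out Step 2 for all nodes at once. A hub $z$ in an old child has only one top arc, the one along $\{x,y\}$. By Lemma 3(a), such a hub belongs to $Z(B)$ only for its own child. A hub $z$ forming a new child has the top arcs $(z,q)$ for $q\in N(z)$. Every arc into it of level below $\epsilon$ also has its tail in $N(z)$. A vertex forms a new child of at most one node. Thus all top arcs and all sets $Z(B)$ can be found in $O(m)$ work and $O(\log n)$ depth.

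Using WriteMin on keys, we find the $\prec$-least top arc from each hub into each child. A second WriteMin gives $a_x$ and $a_y$, after which any comparison under $<_Z$ takes constant time. Each order $<_Z$ agrees with $\prec$ on arcs with a common tail. So $\mathrm{gate}(B,Z)$ is the earlier of the at most two arcs stored for $B$.

### 3.4 Finding the First Children

For distinct siblings $B$ and $B'$, let $g(B,B')$ be the head of $\mathrm{gate}(B,Z(B'))$ if $B$ is old, and the only point of $B$ if $B$ is new. The entry of the root is $s$. By Lemma 4, if $B_0$ is the child of $u$ containing $\mathrm{entry}(u)$, then every child $B$ satisfies
$$\mathrm{entry}(B)=\begin{cases}\mathrm{entry}(u)&\text{if }B=B_0,\\ g(B,B_0)&\text{otherwise.}\end{cases}\tag{1}$$

For Prim's algorithm on a fixed tree, the entry of a cluster is its vertex closest to $s$ in the tree. Rooting the tree therefore determines the ordered dendrogram of [22]. In (1), the choice made at a node affects the choices below it, and direct evaluation takes depth proportional to the height of the dendrogram. The next lemma avoids this, without using any special property of $g$.

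**Lemma 5.** *Consider a rooted tree with $n$ leaves in which every internal node has at least two children. Suppose that $g(B,B')$ returns a leaf below $B$ in constant time. Given the entry of the root, all first children defined by (1) can be found in $O(n\log n)$ work and $O(\log n)$ depth.*

*Proof.* We use a heavy-path decomposition [20]. At each internal node, one child with the most leaves is *heavy* and the others are *light*. Every root-to-leaf path contains at most $\log_2 n$ light children.

Let $u_1,\dots,u_\ell$ be a maximal path of heavy children from top to bottom, so $u_1$ is light or the root and $u_\ell$ is a leaf. Its *exits* are the light children of its nodes, together with $u_\ell$. Each leaf $v$ below $u_1$ lies in exactly one exit, $\mathrm{exit}(v)$. If $v\ne u_\ell$, this is the child of the lowest common ancestor of $v$ and $u_\ell$ that contains $v$, so it takes constant time to find.

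For each light child $B$ of $u_i$, define
$$\mathrm{next}(B)=\mathrm{exit}\big(g(u_{i+1},B)\big).$$
This is either $u_\ell$ or a light child of some $u_j$ with $j>i$. The pointers therefore form a tree on the exits, rooted at $u_\ell$. They do not depend on the start point. We build these trees for all paths at once and preprocess them for ancestor tests. Their total size is $O(n)$.

Now suppose that $v=\mathrm{entry}(u_1)$ is known. Call an exit *marked* if it lies on the chain
$$\mathrm{exit}(v),\ \mathrm{next}(\mathrm{exit}(v)),\ \dots,\ u_\ell .$$
Follow (1) down the path. The entry stays the same until the path reaches a node $u_i$ with a light child $B$ containing it. Then $B$ is the first child of $u_i$, and the entry of $u_{i+1}$ becomes $g(u_{i+1},B)$, which lies in $\mathrm{next}(B)$. By induction, the first child of each internal $u_i$ is its marked light child if it has one, and its heavy child otherwise.

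The path can thus be processed in constant depth, with one processor per node and exit:

1. Each exit determines by one ancestor test whether it is marked. The exit containing $v$ takes $v$ as its entry.
2. Each marked light child $B$ of $u_i$ records itself as the first child of $u_i$, replacing the default $u_{i+1}$. It also writes $g(u_{i+1},B)$ as the entry of $\mathrm{next}(B)$.
3. Each unmarked light child computes its entry from its parent's first child, using (1).

This gives the entries at the tops of all paths that hang from the current one. Sort the paths in advance by the number of light children above them, and process one group per round. There are $O(\log n)$ rounds, each of constant depth, with $O(n)$ work in total. ∎

Once the first children are known, Lemma 4 fixes the local order at every node. It also fixes the gate of each old child other than the first, which we now call *the gate* of that child.

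### 3.5 Ordering the Points

We never write out the trace. Instead, we compare positions in it.

**Lemma 6.** *After Step 3, we can decide in constant time which of two arcs is scanned first.*

*Proof.* Let the arcs be $a\prec b$, with tails $p$ and $q$. If $p=q$, they become pending together and $a$ is first. Otherwise, let $u$ be the lowest common ancestor of $p$ and $q$.

Suppose that $r(b)>\epsilon_u$. When $b$ is scanned, $u$ has been entered. Since $b$ is not in the block of $u$, that block is over, and so $p$ is visited. Thus $a$ is pending or already scanned. As $a\prec b$, it is already scanned.

Otherwise, both arcs are in the block of $u$. Give each an *anchor* as follows. A top arc is its own anchor. An arc of $A(B,\epsilon_u-1)$ is anchored at the gate of $B$, or at $-\infty$ if $B$ is the first child. By Lemma 4, arcs with different anchors are scanned in the local order of their anchors. If the anchors coincide, one of the arcs is the anchor itself, because $p$ and $q$ lie in different children. That arc is first. ∎

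**Lemma 7.** *The arc that discovers a point $q\ne s$ either has its tail in $N(q)$ or is a gate. At most one gate has head $q$.*

*Proof.* Let $(p,q)$ be the discovering arc, with level $\epsilon$. If $\epsilon\le\mathsf{cd}(q)$, then $p\in N(q)$. Otherwise $q$ lies in an $(\epsilon-1)$-cluster $B$. Had $B$ been entered earlier, Lemma 3(b) would show that $q$ was already visited. So $q$ is the entry of $B$, and $p\notin B$. Since $d_m(p,q)=\epsilon$, the parent of $B$ has level $\epsilon$ and contains $p$. Thus $B$ is an old child other than the first, and $(p,q)$ is its gate. The last claim holds because every gate discovers its head. ∎

We can now bound the cost of the whole algorithm.

**Theorem 1.** *The OPTICS plot of a generic instance can be computed deterministically in $O(m+n\log n)$ work and $O(\log n)$ depth. In particular, given the neighbor lists and any HDBSCAN\* MST of $n$ points with distinct distances, we can compute the OPTICS plot for any start point and any priority in $O(nk+n\log n)$ work and $O(\log n)$ depth.*

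*Proof.* Steps 1–3 meet the bounds by Lemma 1, Section 3.3, and Lemma 5. In Step 4, each gate first writes itself to its head. Each point $q\ne s$ then selects the earliest scanned arc among that gate, if there is one, and the arcs from $N(q)$ to $q$. By Lemma 7, this is its discovering arc. With the comparator of Lemma 6, these minima take $O(m)$ work and $O(\log n)$ depth. Step 5 sorts $n-1$ arcs with the same comparator. Their heads, levels, and tails give the order, heights, and predecessors. The second statement follows from Lemma 2. ∎

The work matches that of running OPTICS sequentially on $G$ with a Fibonacci heap. The $n\log n$ term is necessary in the comparison model: when $k=2$ and $T$ is a star centered at $s$, the plot sorts the edge lengths.

## 4 Extensions

### 4.1 Inputs with Equal Distances

**Theorem 2.** *Given the neighbor lists and an HDBSCAN\* MST of an arbitrary input, a randomized algorithm computes an OPTICS plot from any start point in $O(nk+n\log n)$ work and $O(\log n)$ depth.*

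*Proof.* Build $G$ as in Section 3.1, using semisorting to remove duplicate edges and form adjacency lists. For $p<q$, replace the length of $\{p,q\}$ by the triple $d'(p,q)=(d(p,q),p,q)$, ordered lexicographically. Put $\mathsf{cd}'(p)=\max_{q\in N(p)}d'(p,q)$. Filter the adjacency lists to obtain the new neighbor lists, and compute an MST of $G$ under the new mutual reachability distance. This is a generic instance, so Theorem 1 applies.

The first coordinate of an arc's new level is its original level. Each chosen arc therefore has minimum original level among the arcs of $G$ leaving the visited set. By Lemma 2, it has minimum level among all arcs leaving that set. ∎

### 4.2 A Finite Generating Distance

OPTICS is often run with a cutoff $\epsilon_{\max}$. Arcs of larger level are ignored. When no remaining arc leaves the visited set, the search restarts at the unvisited point of smallest index, whose height is undefined.

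Theorems 1 and 2 also hold for this version. Add a start vertex $o$ to the generic instance and join it to every point. Give the new edges distinct lengths, placed above all old lengths that respect the cutoff and below all others. Let $\mathsf{cd}(o)$ be the largest new length, and update the neighbor lists. All arcs from $o$ now have the same level. Order them with $(o,s)$ first and the rest by index. The search then uses these arcs for exactly the start and the restarts.

For the new MST, keep the edges of $T$ whose weight respects the cutoff, and join $o$ to one vertex of each resulting component. This tree has the same components as the new graph at every threshold. Below $\mathsf{cd}(o)$, this follows from the MST property of $T$. From $\mathsf{cd}(o)$ on, it connects all vertices whose core distance is within the threshold, and the other vertices are isolated in the graph.

### 4.3 Bounds from the Raw Data

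Any algorithm for the neighbor lists and the HDBSCAN\* MST can now be used as a front end. We record two cases. The planar one uses a variant of the diametral-disk argument of de Berg, Gunawan, and Roeloffzen [8].

**Theorem 3.** *For constant $k$, a randomized algorithm computes an OPTICS plot in $O(\log n)$ depth and $O(n^2)$ work. For distinct points in the Euclidean plane, the work is $O(n\log n)$. If distances are distinct, the priority may be prescribed.*

*Proof.* In general, we find the neighbor lists by $k-1$ rounds of minima, compute an MST of the complete graph, and apply Theorem 1 or 2.

In the plane, the neighbor lists [5] and a Delaunay triangulation [19] take $O(n\log n)$ work and $O(\log n)$ depth. Let $K$ contain the Delaunay edges and all pairs that lie together in some list $N(z)$. It has $O(n)$ edges. We claim that any two points $p,q$ are joined in $K$ by a path whose edges have $d_m\le d_m(p,q)$.

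We use induction on $d(p,q)$. If $\{p,q\}\notin K$, the closed disk with diameter $pq$ contains a third point $z$, and $d(p,z),d(z,q)<d(p,q)$. We have $\mathsf{cd}(z)\le d(p,q)$, since otherwise both $p$ and $q$ would be in $N(z)$. Hence $d_m(p,z),d_m(z,q)\le d_m(p,q)$, and the claim follows from the induction hypothesis.

An MST of $K$ under $d_m$ is therefore an HDBSCAN\* MST, and we finish as before. ∎

## 5 The Complexity of Breaking Ties

Theorem 1 assumes distinct distances, and Theorem 2 chooses its own tie-breaking. We now allow equal distances and also prescribe the rule. The *ordering problem* is to decide, given indexed points in $\mathbb Z^3$ with Euclidean distance, a start point, and two points $p$ and $q$, whether OPTICS outputs $p$ before $q$. All reductions use logarithmic space.

### 5.1 Simulating a Graph with Wires

Fix $k\ge2$ and an integer $L\ge k$. Let $F$ be a connected undirected graph on $\{1,\dots,t\}$ with $t\ge2$. For each ordered pair of adjacent vertices, let $\gamma_{ij}$ be an integer with $1\le\gamma_{ij}<L$. Put $M=2L$.

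The *body* of vertex $i$ consists of the integer points on three segments:

- a row from $(M,iM,0)$ to $(tM,iM,0)$;
- a column from $(iM,M,5L)$ to $(iM,tM,5L)$;
- a post from $(iM,iM,0)$ to $(iM,iM,5L)$, which joins the other two.

For each edge $\{i,j\}$ with $i<j$, the vertical line through $(jM,iM,0)$ meets row $i$ and column $j$. We place two *spikes* on this line. Spike $(i,j)$ consists of the points at heights $\gamma_{ij},\dots,2L$, and its *tip* $\tau_{ij}$ is at height $2L$. Spike $(j,i)$ consists of the points at heights $3L,\dots,5L-\gamma_{ji}$, and its tip $\tau_{ji}$ is at height $3L$. The *wire* $W_i$ is the body of $i$ together with all spikes $(i,j)$. There are $O(t^2L)$ points in total.

Every point lies in a run of at least $k$ consecutive integer points, so all core distances are at most $k-1$. Each body and each spike is thus strongly connected by arcs of level at most $k-1$. Spike $(i,j)$ is at distance $\gamma_{ij}$ from its body and at least $L$ from every other spike. So each wire is strongly connected by arcs of level below $L$. Points of different wires are more than $L$ apart, except for the pairs $\tau_{ij},\tau_{ji}$, which are exactly $L$ apart.

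It follows that OPTICS finishes each wire before it starts another. When a wire has been finished and others remain, the tied candidates are exactly the tips $\tau_{ji}$ such that $W_i$ is finished and $W_j$ is untouched.

### 5.2 The Index Rule

**Theorem 4.** *For every fixed $k\ge2$, the ordering problem under the index rule is NL-complete.*

*Proof.* For hardness, take a directed graph on $\{1,\dots,t-1\}$ with source $\sigma$. Use the construction with $F$ complete, $L=k$, and all $\gamma_{ij}=1$. Give the smallest indices to the tips $\tau_{ji}$ for which $(i,j)$ is an arc of the directed graph. Give the next index to $\tau_{t\sigma}$, and start in $W_\sigma$.

Once $W_\sigma$ is finished, $\tau_{t\sigma}$ is a candidate. It is passed over exactly as long as an arc of the directed graph leads from a finished wire to an untouched one. Hence a wire $W_j$ with $j<t$ precedes $\tau_{t\sigma}$ if and only if $j$ is reachable from $\sigma$.

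For membership, let $X=\{p,q\}$. For $v\notin X$, let $\beta(v)$ be the $\prec$-least arc $\beta$ such that $X$ is reachable from $v$ using arcs $\preceq\beta$. Let $v'$ be its head. We claim that the searches from $v$ and from $v'$ reach the same point of $X$ first.

Write $\beta=\beta(v)$, and let $R$ be the set reachable from $v$ by arcs $\prec\beta$. It is disjoint from $X$, and $\beta$ is the least arc leaving it. The search from $v$ therefore visits $R$ and then takes $\beta$ to $v'$. Moreover, $X$ is reachable from $v'$ by arcs $\prec\beta$. So until $X$ is reached, both this continued search and a fresh search from $v'$ use only arcs $\prec\beta$.

No such arc leaves $R$. Thus, for any set $S$, the arcs $\prec\beta$ leaving $R\cup S$ are exactly those leaving $S$ with head outside $R$. By induction, until $X$ is reached, the continued search is the fresh search with its visits to $R$ omitted. This proves the claim.

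We can now start with $v=s$ and replace $v$ by the head of $\beta(v)$ until $v\in X$. This terminates because $\beta(v)$ strictly decreases. Squared levels can be compared in logarithmic space, so the procedure runs in logarithmic space with an oracle for directed reachability. Since NL is closed under complement [13, 21], the problem is in NL. ∎

The index rule is therefore in NC on these inputs, even with equal distances. An undirected precedent is the parallel algorithm of Machta and Greenlaw for invasion percolation [15].

Work efficiency is harder. The reduction produces $O(t^2)$ points and can be carried out in $O(t^2)$ work and $O(\log t)$ depth. An algorithm for the index rule with near-linear work and polylogarithmic depth would thus give such an algorithm for reachability in dense directed graphs. To our knowledge none is known; see [3, 23] for recent progress.

### 5.3 The Stack Rule

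The *current value* of an unvisited point is the least level of an arc into it from a visited point. Among the points of minimum current value, the *stack rule* chooses one whose value decreased most recently, and then the smallest index. This rule depends on the history of the search.

**Theorem 5.** *For every fixed $k\ge2$, the ordering problem under the stack rule is P-complete.*

*Proof.* Membership follows by running OPTICS. For hardness we use Reif's theorem [24]: given a connected undirected graph $F$ with a root and ordered adjacency lists, it is P-complete to decide which of two vertices depth-first search visits first.

Take $L=k+t$. If $j$ is in position $h$ of the list of $i$, set $\gamma_{ij}=L-h$, which exceeds $k$. Start in the body of the root.

When OPTICS enters a wire, it finishes the entering spike, if there is one, and then the body. It then visits the remaining spikes one at a time, by increasing $\gamma_{ij}$. Their tips are therefore visited in the reverse order of the adjacency list.

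The current value of a tip $\tau_{ji}$ in an untouched wire falls to $L$ exactly when $\tau_{ij}$ is visited. So the stack rule takes the most recently entered wire that has an untouched neighbor, and moves to the first such neighbor in its list. The wires are thus entered in depth-first order, and comparing one point from each of two wires answers the depth-first search query. ∎

## 6 Conclusion

Given the HDBSCAN\* MST and the neighbor lists, an exact OPTICS plot can be computed work-efficiently in logarithmic depth. With distinct distances, this holds for every fixed priority. With equal distances, the tie-breaking rule alone can encode directed reachability or depth-first search.

Our results are theoretical, and we have not implemented the algorithm. We leave open the complexity of history-dependent rules on inputs with distinct distances, and whether Theorems 4 and 5 hold in the plane.
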